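# ORDER AND OSCILLATION OF THE CENTRAL OPTIMAL SOLUTION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

When the right-hand side of a strictly feasible linear program moves along a line and the optimal partition stays fixed, the central optimal solution is analytic and has a uniformly bounded first derivative. We show that this regularity says little about the direction in which the solution moves. Consider programs with $n$ variables and rank $m$, where $2\le m<n$, and set $k=\min\{m-1,n-m\}$. The largest possible order of the first nonzero derivative of a linear function of the solution lies between $e^{-k}\binom{n-1}{k}$ and $\binom{n-1}{k}$. So does the largest number of times that a nonconstant such function can take one value. In a transportation problem with $4q+1$ nodes and small integer data, the first nonzero derivative of a shipment can have order $2^q$. After an arbitrarily small change of supplies and demands, this shipment reverses direction at least $2^q-1$ times. The general construction also gives central paths of total curvature $\Omega(n^{d-1})$ with $n$ inequalities in any fixed dimension $d\ge2$. The oscillations are small, and a bound on total variation shows that in transportation problems most of them have to be.

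**Key words:** Parametric linear programming, analytic center, transportation problem, total curvature.

**AMS subject classification:** 90C05, 90C31, 90C51.

**RÉSUMÉ**

Nous étudions la solution optimale centrale d'un programme linéaire strictement réalisable lorsque le second membre parcourt une droite, à partition optimale fixée. Nous encadrons l'ordre maximal de la première dérivée non nulle d'une fonction linéaire de cette solution, ainsi que le nombre maximal de ses changements de sens. Ces deux quantités peuvent être exponentielles, même pour un problème de transport.

## 1 Introduction

A sensitivity report is often read for its signs. The analyst wants to know whether an activity rises or falls as a resource changes, and over what range the answer remains valid. For a basic solution, one derivative settles the matter for as long as the basis stays optimal. The central path leads instead to the *central optimal solution*, which is the analytic center of the optimal set.

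Holder, Sturm, and Zhang [8] developed the marginal analysis of this solution along a line $b+\theta\,\delta b$ of right-hand sides. They proved that it is analytic while the optimal partition is unchanged, and they gave a recursion that produces all of its derivatives from one matrix factorization. They also bounded the first derivative by $\chi_A\|\delta b\|$, where $\chi_A$ depends only on the constraint matrix. Two questions remain if signs are to be drawn from this analysis:

- How many derivatives must be computed before one of them is nonzero?
- How often can the direction of motion change while the optimal partition is fixed?

Algebraic geometry gives upper bounds, since the solution moves on a curve of degree at most $\binom{n-1}{m-1}$; see Dedieu, Malajovich, and Shub [4] and De Loera, Sturmfels, and Vinzant [5]. This degree counts complex and infeasible points, so one might expect a single feasible arc to behave much better. We show that the bound is attained, up to the factor $e^{\min\{m-1,n-m\}}$, at one feasible point and on an arbitrarily short feasible arc. Good conditioning does not prevent exponential behavior, which already occurs in transportation problems.

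The exponential examples of Zadeh [15] and Murty [12] concern the number of breakpoints, whereas ours stay within one optimal partition. The closest earlier lower bounds concern the total curvature of the central path. Deza, Terlaky, and Zinchenko [6] obtained curvature linear in the number $n$ of inequalities, in fixed dimension, and conjectured that linear growth is the worst possible. Allamigeon, Benchimol, Gaubert, and Joswig [1] refuted this with curvature $\Omega(2^{n/3})$ in dimension about $2n/3$; see also [2]. Their example forces exponentially many reversals of some linear function along the path, but it relies on matrix entries of vastly different sizes.

Our construction gives curvature $\Omega(3^{n/3})$ when the dimension grows, and $\Omega(n^{d-1})$ in each fixed dimension $d\ge 2$. The latter is within a factor $O(n)$ of the upper bound that follows from [4] for generic data. It shows that the conjecture already fails in dimension three. We know of no earlier superlinear lower bound in a fixed dimension.

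Section 2 fixes the notation. Section 3 treats the first question, and Section 4 treats the second. Section 5 records what remains open.

## 2 Notation and Terminology

Consider the linear program

$$(LP)_\theta\qquad \min\{c^Tx : Ax=b+\theta\,\delta b,\ x\ge0\},$$

where $A$ has $n$ columns and rank $m$. Following [8], the data are *admissible* if this program and its dual are strictly feasible. The *optimal partition* $(B,N)$ places in $B$ the indices that are positive in some optimal solution. An *invariancy interval* is an open interval of values of $\theta$ on which the data are admissible and the optimal partition is constant.

We write $\mathbf 1$ for the vector of ones, $x^{-1}$ for the vector of reciprocals of $x$, and $X$ for the diagonal matrix of $x$. The central optimal solution $x^*(\theta)$ maximizes $\sum_{i\in B}\ln x_i$ over the optimal set. Equivalently, it is the unique solution of

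$$A_Bx_B=b+\theta\,\delta b,\qquad x_B>0,\qquad x_B^{-1}\in\operatorname{row}(A_B),\qquad x_N=0. \tag{2.1}$$

If $c=0$, then a solution of (2.1) with $N=\emptyset$ also certifies that the data are admissible and that this is the optimal partition.

On an invariancy interval we may delete the columns in $N$, and then delete dependent rows. We call the result the *reduced program*. Reduction increases neither the rank nor the nullity of the matrix. By Theorem 3.2 and equation (3.11) of [8], $x^*$ is analytic on the interval, and in the reduced program

$$\frac{dx^*}{d\theta}=X^2A^T(AX^2A^T)^{-1}\delta b,\qquad x=x^*(\theta). \tag{2.2}$$

An *outcome* is a function $g^Tx^*(\theta)$ with $g$ fixed, such as a single component. The *order* of a nonconstant outcome at a point is the order of its first nonzero derivative there. A *reversal* is a point at which its first derivative changes sign.

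For integers $1\le k\le\nu$, let $\Pi(\nu,k)$ be the largest product of $k$ positive integers with sum $\nu$. Write $\nu=r_1+\dots+r_k$ with each $r_i\in\{q,q+1\}$, where $q=\lfloor \nu/k\rfloor$. The binomial theorem gives

$$\binom{\nu}{k}\le q^k\Big(1+\frac1q\Big)^{\nu}=\prod_{i=1}^k r_i\Big(1+\frac1q\Big)^{q}\le e^k\,\Pi(\nu,k). \tag{2.3}$$

## 3 The Order of the First Nonzero Derivative

This section begins with an upper bound. We then describe a way of linking small systems so that their orders multiply, and apply it to general linear programs and to transportation problems. The upper bound is a routine consequence of the following result, which is also the basis of [5].

**Lemma 3.1 (Proudfoot and Speyer [13]; see also [5])** *Let $L\subseteq\mathbb C^n$ be an $m$-dimensional subspace that lies in no coordinate hyperplane. The Zariski closure of $\{s^{-1}:s\in L,\ s_i\ne0\text{ for all }i\}$ is an irreducible variety of dimension $m$ and degree at most $\binom{n-1}{m-1}$.*

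**Theorem 3.1** *Let $\Delta=\binom{n-1}{m-1}$. On an invariancy interval, a nonconstant outcome has order at most $\Delta$ at every point, takes each value at most $\Delta$ times, and has at most $2m\Delta$ reversals.*

**Proof.** Since $\Delta$ is nondecreasing in the rank and in the nullity, we may work with the reduced program. The outcome is nonconstant, so $\delta b\neq0$. Let $\mathcal R$ be the variety of Lemma 3.1 for the complex row space of $A$, and let $\mathcal E=\{x:Ax\in b+\mathbb C\,\delta b\}$.

Near a point $x^*(\theta)$, the points of $\mathcal R$ have the form $(A^Ty)^{-1}$. The map $y\mapsto A(A^Ty)^{-1}$ has the nonsingular Jacobian $-AX^2A^T$ there. Hence $\mathcal R\cap\mathcal E$ is locally a smooth curve with coordinate $\theta$. By analyticity, the whole arc $x^*(\theta)$ lies on a single one-dimensional component $\Gamma$ of $\mathcal R\cap\mathcal E$. Bézout's inequality [7] gives $\deg\Gamma\le\Delta$.

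Distinct values of $\theta$ give distinct points of $\Gamma$. So if $h$ is a polynomial of degree at most $q$, then $h(x^*(\theta))$ either vanishes identically or has at most $q\Delta$ zeros, counted with multiplicity. The choice $h=g^Tx-\gamma$ proves the first two claims. By (2.2), the derivative of the outcome has the sign of

$$g^TX^2A^T\operatorname{adj}(AX^2A^T)\,\delta b,$$

which has degree at most $2m$ in $x$. This proves the third claim. **Q.E.D.**

The lower bounds imitate the system $t_i=t_{i-1}^{r_i}$. Such repeated powering is a classical way to attain Bézout-type bounds; see, for example, [9]. The difficulty here is that the equations for an analytic center form a gradient system, so that whenever $t_{i-1}$ acts on $t_i$, the variable $t_i$ acts back on $t_{i-1}$. The following example indicates that this need not spoil the powering.

**Example:** Let $c=0$, and let the feasible set consist of the non-negative vectors of the form

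$$x=(1+\theta-6t_1,\ \ 1+2\theta+3t_1,\ \ 1+t_1-2t_2,\ \ 1+2t_1+t_2,\ \ 1+t_2).$$

At the analytic center, $t_1=\frac{3}{25}\theta^2+O(\theta^3)$ and $t_2=\frac13t_1^2+O(t_1^3)$. Hence $x_5^*(\theta)=1+\frac{3}{625}\theta^4+O(\theta^5)$.

To describe the mechanism, consider a function

$$\Phi(t_0,\dots,t_k;p)=\sum_{i=1}^k\phi_i(t_{i-1},t_i;p_i),$$

where each $\phi_i$ is real analytic near the origin. The parameter vectors $p=(p_1,\dots,p_k)$ are carried along for use in Section 4. Put $F_i=\partial\Phi/\partial t_i$. For $i\ge1$, this function depends only on $t_{i-1},t_i,t_{i+1},p_i,p_{i+1}$, where variables with index $k+1$ are absent. Let $f_i(s;p_i)$ be its value when $t_{i-1}=s$ and $t_i,t_{i+1},p_{i+1}$ are zero.

For positive integers $r_1,\dots,r_k$, we call $\Phi$ a *chain of type* $(r_1,\dots,r_k)$ if

- **(C1)** the Hessian of $\Phi$ with respect to $(t_1,\dots,t_k)$ is negative definite at the origin, and
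- **(C2)** $f_i(\,\cdot\,;0)$ has a zero of multiplicity exactly $r_i$ at $0$, for $i=1,\dots,k$.

By the implicit function theorem, the solutions of $F_1=\dots=F_k=0$ near the origin then form the graph of analytic functions $t_i(t_0;p)$.

**Lemma 3.2** *In a chain, $t_i(\,\cdot\,;0)$ has a zero of multiplicity exactly $r_1\cdots r_i$ at $0$.*

**Proof.** Set $p=0$ and fix $i$. Write $z=(t_i,\dots,t_k)$, and let $G(s,z)=(F_i,\dots,F_k)^T$ with $t_{i-1}=s$. By (C2), $G(s,0)=(f_i(s;0),0,\dots,0)^T$. Moreover,

$$G(s,z)=G(s,0)-Hz,\qquad H=-\int_0^1D_zG(s,\tau z)\,d\tau,$$

and (C1) makes $H$ positive definite near the origin. Thus $G=0$ implies

$$t_i=(H^{-1})_{11}\,f_i(t_{i-1};0).$$

The first factor is analytic and positive, so the result follows by induction on $i$. **Q.E.D.**

The next result produces the power $r_i$ with only $r_i$ inequalities. It uses an $r_i$-th finite difference, which has $r_i+1$ terms. The backward action of the next link supplies the missing term.

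**Theorem 3.2** *Let $r_1,\dots,r_k$ be positive integers, $n=1+r_1+\dots+r_k$, and $R=r_1\cdots r_k$. There are two programs with $n$ variables, integer data, $c=0$, and an invariancy interval containing $0$, such that*

1. *the first has rank $n-k$ and a component of order $R$ at $\theta=0$,*
2. *the second has rank $k+1$ and an outcome of order $R$ at $\theta=0$.*

**Proof.** Put $\sigma_i=r_{i+1}(r_{i+1}+1)/2$ for $0\le i<k$, and $\sigma_k=1$. Define $n$ affine functions of $t=(t_0,\dots,t_k)$ by

$$\ell_0=1+t_k,\qquad \ell_{ij}=1+p_{ij}+j\,t_{i-1}+(-1)^j\binom{r_i}{j}\sigma_i\,t_i\quad(1\le i\le k,\ 1\le j\le r_i). \tag{3.1}$$

Collect them in the vector $\ell(t)=a+\sum_{i=0}^kt_iw_i$, so that $a=\mathbf 1$ when $p=0$. Inspecting the coordinates $\ell_0,\ell_{k1},\dots,\ell_{11}$ in this order shows that $w_0,\dots,w_k$ are linearly independent, and that $a,w_0,\dots,w_{k-1}$ are linearly independent. Also,

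$$\mathbf 1^Tw_0=\sigma_0,\qquad \mathbf 1^Tw_i=0\quad(1\le i\le k). \tag{3.2}$$

Let $\Phi$ be the sum of the logarithms of the functions (3.1), so that $F_i=w_i^T\ell^{-1}$. The Hessian in (C1) is the negative of the Gram matrix of $w_1,\dots,w_k$, and hence is negative definite. Furthermore,

$$f_i(s;p_i)=\sigma_i\left(1+\sum_{j=1}^{r_i}\frac{(-1)^j\binom{r_i}{j}}{1+p_{ij}+js}\right), \tag{3.3}$$

where the first term comes from the functions $\ell_{i+1,j}$, or from $\ell_0$ if $i=k$. The partial fraction identity

$$\sum_{j=0}^r\frac{(-1)^j\binom rj}{1+js}=\frac{r!\,s^r}{(1+s)(1+2s)\cdots(1+rs)} \tag{3.4}$$

gives (C2). So $\Phi$ is a chain of type $(r_1,\dots,r_k)$. We define both programs for all small $p$; the theorem concerns $p=0$.

For the first program, let $A$ be an integer matrix whose null space is spanned by $w_1,\dots,w_k$. Set $b=Aa$ and $\delta b=Aw_0$. The feasible points are the vectors $\ell(t)\ge0$ with $t_0=\theta$, and the row space condition in (2.1) becomes $F_1=\dots=F_k=0$. For small $\theta$ and $p$, the component corresponding to $\ell_0$ is therefore $1+t_k(\theta;p)$. Lemma 3.2 proves the first statement.

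For the second program, let $A$ have the rows $a^T,w_0^T,\dots,w_{k-1}^T$, and set

$$b=(n,\sigma_0,0,\dots,0)^T,\qquad \delta b=(0,1,0,\dots,0)^T,\qquad g=w_k.$$

By (3.2), $y=(1,0,\dots,0)^T$ solves $A(A^Ty)^{-1}=b+\theta\,\delta b$ at $(\theta,p)=0$. The Jacobian there is $-AA^T$, so this solution extends analytically to small $(\theta,p)$. Write it as $y=(1,t_0,\dots,t_{k-1})^T/\rho$, and put $t_k=0$. Then $x^*=\rho\,\ell(t)^{-1}$ by (2.1). Since $a^T\ell^{-1}=n-\sum_i t_iF_i$, the equations $Ax^*=b+\theta\,\delta b$ are equivalent to

$$F_1=\dots=F_{k-1}=0,\qquad \rho=\frac{n}{n-t_0F_0},\qquad \theta=\rho F_0-\sigma_0. \tag{3.5}$$

The outcome is

$$g^Tx^*=\rho F_k=\rho\,f_k(t_{k-1};p_k). \tag{3.6}$$

Now let $p=0$. If $k\ge2$, setting $t_k=0$ and merging $\phi_k$ into $\phi_{k-1}$ gives a chain of type $(r_1,\dots,r_{k-1})$. Thus $t_1,\dots,t_{k-1}$ are analytic functions of $t_0$, and by Lemma 3.2 the expression (3.6) vanishes with multiplicity $R$ in $t_0$. For $k=1$ this follows directly from (C2). Finally, $t_0$ is an analytic function of $\theta$, and (3.5) recovers $\theta$ as an analytic function of $t_0$. Hence $dt_0/d\theta\ne0$ at $0$, and the multiplicity in $\theta$ is also $R$. **Q.E.D.**

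The functions (3.1) do not describe a network. A squaring link can, however, be built from four routes arranged as a balanced Wheatstone bridge.

**Theorem 3.3** *For every $k\ge1$ there is a transportation problem with $2k+1$ sources, $2k$ destinations, costs in $\{0,1\}$, and supplies and demands in $\{3,4,5,6\}$, with the following property. When $\theta$ units of supply are moved from one specified source to another, $0$ lies in an invariancy interval, and one shipment in the central optimal solution has order $2^k$ at $\theta=0$.*

**Proof.** The sources are $P_1,Q_1,\dots,P_k,Q_k$ and $Z$, and we let $P_{k+1}$ and $Q_{k+1}$ both denote $Z$. The destinations are $U_1,V_1,\dots,U_k,V_k$. The supplies and demands are as follows, where the theorem again concerns $p=0$.

| $P_1$ | $Q_1$ | $P_i$, $2\le i\le k$ | $Q_i$, $2\le i\le k$ | $Z$ | $U_i$ | $V_i$ |
|---|---|---|---|---|---|---|
| $3+\theta$ | $3-\theta$ | $4+p_{i-1}$ | $5$ | $3+p_k$ | $3+p_i$ | $6$ |

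For each $i$, the six routes in the next table have cost $0$. All other routes have cost $1$. The entries are shipments, with $t_0=\theta$.

| | from $P_i$ | from $Q_i$ | from $P_{i+1}$ | from $Q_{i+1}$ |
|---|---|---|---|---|
| to $U_i$ | $1+\frac{t_i}2+u_i$ | $1+\frac{t_i}2-u_i$ | $1+p_i-t_i$ | |
| to $V_i$ | $2-\frac{t_i}2+(t_{i-1}-u_i)$ | $2-\frac{t_i}2-(t_{i-1}-u_i)$ | | $2+t_i$ |

These shipments meet every supply and demand. The routes of cost $0$ form a connected graph with $6k$ edges and $4k+1$ nodes, so the solutions supported on them form an affine space of dimension $2k$. Hence the variables $t_1,u_1,\dots,t_k,u_k$ parameterize all such solutions.

For small $\theta$ and $p$, setting these variables to zero makes all $6k$ shipments positive. So $B$ consists of the routes of cost $0$. The data are admissible, as they are in every balanced transportation problem with positive supplies and demands.

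Maximizing the sum of the logarithms first over the $u_i$ leaves $\Phi=\sum_i\phi_i$, where

$$\phi_i(s,t;p_i)=\psi(s,t)+\ln(1+p_i-t)+\ln(2+t),$$

$$\psi(s,t)=\max_u\left\{\ln(\alpha^2-u^2)+\ln(\beta^2-(s-u)^2)\right\},\qquad \alpha=1+\tfrac t2,\quad\beta=2-\tfrac t2.$$

By the implicit function theorem, the maximizer is analytic near the origin, and it vanishes when $s=0$. So $\psi$ is analytic. It is even in $s$, as is seen by replacing $u$ with $-u$. The minimum of $u^2/\alpha^2+(s-u)^2/\beta^2$ is $s^2/(\alpha^2+\beta^2)$, and therefore

$$\psi(s,t)=2\ln\alpha+2\ln\beta-\frac{s^2}{\alpha^2+\beta^2}+s^4\,\omega(s,t)$$

with $\omega$ analytic. The Hessian of $\phi_i$ in $(s,t)$ at the origin is $\operatorname{diag}(-2/5,-15/8)$, which gives (C1). By evenness, $\phi_{i+1}$ contributes nothing to $f_i$. Thus

$$f_i(s;p_i)=1-\frac1{1+p_i}-\frac{s^2}{25}+O(s^4), \tag{3.7}$$

with a remainder independent of $p_i$. So $\Phi$ is a chain of type $(2,\dots,2)$. The shipment from $Z$ to $V_k$ is $2+t_k(\theta;p)$, and Lemma 3.2 completes the proof. **Q.E.D.**

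Combining the general construction with the upper bound answers the first question.

**Corollary 3.1** *Let $2\le m<n$ and $k=\min\{m-1,n-m\}$. Among programs with $n$ variables and rank $m$, the largest order of a nonconstant outcome on an invariancy interval is at most $\binom{n-1}{k}$ and at least*

$$\Pi(n-1,k)\ \ge\ e^{-k}\binom{n-1}{k}.$$

*In particular, it is $\Theta(n^k)$ for fixed $k$. If $k=n-m$, the lower bound is attained by a single component.*

**Proof.** Note that $\binom{n-1}{m-1}=\binom{n-1}{k}$, and apply Theorem 3.1, Theorem 3.2, and (2.3). **Q.E.D.**

## 4 Reversals Under Parameterization

This section has three aims. First, we show that the zeros of high multiplicity found above split completely into distinct real zeros under a small change of the data. Second, we deduce the lower bound on total curvature. Third, we bound the total size of the oscillations.

We say that a chain *splits* if it satisfies the following condition.

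- **(C3)** For every $i$ and every $\eta>0$, there is a $p_i$ with $\|p_i\|_\infty<\eta$ such that $f_i(\,\cdot\,;p_i)$ takes nonzero values of alternating sign at $r_i+1$ increasing points of $(-\eta,\eta)$.

**Lemma 4.1** *The chains in the proofs of Theorems 3.2 and 3.3 split.*

**Proof.** For (3.7), choose $s_0\in(0,\eta)$ with $f_i(\pm s_0;0)<0$. For small $p_i>0$, the signs at $-s_0,0,s_0$ are $-,+,-$.

For (3.3), drop the index $i$, and let $\gamma_l(p)$ be the coefficient of $s^l$ in the Taylor series of $f/\sigma$. By (3.4), $\gamma_l(0)=0$ for $l<r$, and $\gamma_r(0)=r!$. We have

$$\frac{\partial\gamma_l}{\partial p_j}(0)=-(l+1)(-1)^j\binom rj(-j)^l\qquad(0\le l<r,\ 1\le j\le r).$$

This is a Vandermonde matrix with rescaled rows and columns, so it is nonsingular. For small $\varepsilon>0$, the inverse function theorem gives a vector $p(\varepsilon)$, tending to $0$ with $\varepsilon$, for which $\gamma_0,\dots,\gamma_{r-1}$ equal the corresponding coefficients of $r!\prod_{l=1}^r(s-l\varepsilon)$. Then, for each fixed $z$,

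$$\lim_{\varepsilon\downarrow0}\ \varepsilon^{-r}f(\varepsilon z;p(\varepsilon))=\sigma\,r!\prod_{l=1}^r(z-l).$$

Hence, for small $\varepsilon$, the signs alternate at the points $s=(l+\frac12)\varepsilon$, $l=0,\dots,r$. **Q.E.D.**

To count solutions we read the chain backwards, solving the equation $F_i=0$ for $t_{i-1}$ instead of $t_i$. In this direction the system is exactly triangular.

**Lemma 4.2** *Suppose that a chain of type $(r_1,\dots,r_k)$ splits. For every $\eta>0$ there is a $p$ with $\|p\|_\infty<\eta$ such that the system*

$$F_1=\dots=F_k=0,\qquad t_k=0$$

*has at least $r_1\cdots r_k$ distinct solutions $t=(t_0,\dots,t_k)$ with $\|t\|_\infty<\eta$.*

**Proof.** We prove the following statement by downward induction on $i$. For every $\eta>0$ there are $p_i,\dots,p_k$ of norm less than $\eta$ for which the system $F_i=\dots=F_k=0$, $t_k=0$ has at least $r_i\cdots r_k$ solutions $(t_{i-1},\dots,t_k)$ of norm less than $\eta$. For $i=k+1$, the single solution is $t_k=0$.

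Let $i\le k$. We may assume that $\eta$ is small enough for all points considered to lie in the domain of $\Phi$. Choose $p_i$ and points $s_0<\dots<s_{r_i}$ by (C3). By continuity, there is an $\eta'\in(0,\eta)$ such that the signs of $F_i$ at $t_{i-1}=s_0,\dots,s_{r_i}$ still alternate whenever $t_i,t_{i+1},p_{i+1}$ have norm less than $\eta'$.

Apply the induction hypothesis with $\eta'$. The equations $F_{i+1}=\dots=F_k=0$ involve neither $p_i$ nor $t_{i-1}$. By the intermediate value theorem, each solution obtained extends in at least $r_i$ ways to a solution of $F_i=0$ with $|t_{i-1}|<\eta$. **Q.E.D.**

**Theorem 4.1** *Take any of the programs in Theorems 3.2 and 3.3, let $R$ be the order stated there, and let $\eta>0$. The data can be changed by less than $\eta$ so that, on an invariancy interval contained in $(-\eta,\eta)$, the same outcome is nonconstant, takes one value at least $R$ times, and has at least $R-1$ reversals. For the first program of Theorem 3.2 and for the transportation problem, only $b$ is changed.*

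**Proof.** Each program was defined for all small $p$, and in the two cases named, $p$ enters only $b$. Fix $\eta_0\in(0,\eta)$ so that the descriptions of $x^*$ in Section 3 hold for $|\theta|<\eta_0$ and all small $p$. The outcome is continuous in $(\theta,p)$ and nonconstant for $p=0$. It is therefore nonconstant for all small $p$.

Apply Lemmas 4.1 and 4.2 with a sufficiently small tolerance. In the two cases named, the $R$ solutions lie on the graph of $t_i(t_0;p)$, so they have distinct values of $t_0=\theta$. At each of them, the component $1+t_k$ equals $1$, or the shipment $2+t_k$ equals $2$.

In the remaining case, each solution $t$ determines $\rho$ near $1$ and $\theta$ near $0$ through (3.5). Then $x^*(\theta)=\rho\,\ell(t)^{-1}$, and the outcome is zero by (3.6). Since $a,w_0,\dots,w_{k-1}$ are independent, distinct solutions give non-proportional vectors $\ell(t)$. They thus give distinct central optimal solutions, and hence distinct values of $\theta$.

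Finally, a nonconstant analytic function has a reversal strictly between any two points at which it takes the same value. **Q.E.D.**

Together with Theorem 3.1, this answers the second question.

**Corollary 4.1** *With $m,n,k$ as in Corollary 3.1, the largest number of times that a nonconstant outcome can take one value on an invariancy interval lies between $\Pi(n-1,k)$ and $\binom{n-1}{k}$. The largest number of reversals lies between $\Pi(n-1,k)-1$ and $2m\binom{n-1}{k}$.*

The proof of Theorem 3.3 in [8] treats $\theta$ as a variable to be minimized, which turns the central optimal solutions into a central path. We use the same device. Let $\Lambda(n,d)$ be the supremum of the total curvature of the central path, over all linear objectives and all polytopes in $\mathbb R^d$ with nonempty interior that are described by $n$ inequalities. Redundant inequalities are allowed. Recall that the total curvature of a curve is at least the sum of the turning angles of any inscribed polygon [10].

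**Theorem 4.2** *For $d\ge2$ and $n\ge d+1$,*

$$\Lambda(n,d)\ \ge\ \pi\,\big(\Pi(n-2,d-1)-1\big).$$

*In particular, $\Lambda(n,d)=\Omega(n^{d-1})$ for fixed $d$, and $\Lambda(3d-1,d)\ge\pi(3^{d-1}-1)$.*

**Proof.** Let $k=d-1$, and choose $r_1,\dots,r_k$ with sum $n-2$ and product $R=\Pi(n-2,k)$. With $\ell$ as in (3.1), consider

$$\min\{t_0:\ \ell(t)\ge0,\ 2-t_0\ge0\},$$

which has $n$ inequalities in $\mathbb R^d$. A recession direction $v$ satisfies $\sum_iv_iw_i\ge0$ and $v_0\le0$. By (3.2), the entries of $\sum_iv_iw_i$ add up to $\sigma_0v_0\le0$. So this vector is zero, and $v=0$. Hence the feasible set is a polytope, and for small $p$ it has the origin in its interior.

The central path is defined by

$$F_1=\dots=F_k=0,\qquad F_0-\frac1{2-t_0}=\frac1\mu,\qquad \mu>0.$$

The left side of the second equation equals $\sigma_0-\frac12>0$ at $(t,p)=0$. For small $p$, the graph of $t_i(t_0;p)$ near the origin is thus an arc of the central path. Choose $p$ as in Theorem 4.1. The arc then contains $R$ points with $t_k=0$, and between each consecutive pair it contains a point with $t_k\ne0$. Join these $2R-1$ points, in order, by a polygon.

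Now multiply the coordinate $t_k$ by $M>0$. This linear change maps the central path to that of the transformed program. As $M\to\infty$, the turning angle of the polygon tends to $\pi$ at each of the $R-1$ vertices with $t_k\neq0$. Hence $\Lambda(n,d)\ge\pi(R-1)$. **Q.E.D.**

The oscillations in Theorem 4.1 are very small, and our last result shows that for transportation problems this cannot be avoided. Let $\kappa_A\ge1$ be the largest absolute value of a coefficient that occurs when a column of $A$ is expressed in a basis of columns of $A$. Reduction does not increase $\kappa_A$, and $\kappa_A=1$ for a transportation problem.

**Lemma 4.3 (Ben-Tal and Teboulle [3])** *If $A$ has full row rank and $D$ is a positive diagonal matrix, then $DA^T(ADA^T)^{-1}h$ is a convex combination of the basic solutions of $Ax=h$. In particular, the entries of $DA^T(ADA^T)^{-1}A$ are at most $\kappa_A$ in absolute value.*

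The proof below adapts an idea of Vavasis and Ye [14], also used by Monteiro and Tsuchiya [11]. They show that a central path is nearly straight outside $O(n^2)$ ranges of its parameter, each of which is short on a logarithmic scale.

**Theorem 4.3** *Let $[\theta_0,\theta_1]$ be contained in an invariancy interval, and let $M_i$ be the maximum of $x_i^*$ on $[\theta_0,\theta_1]$. The total variation of $x^*_i$ on $[\theta_0,\theta_1]$ is at most $9n^3\,(1+\ln(n\kappa_A))\,M_i$.*

**Proof.** We work with the reduced program and write $\kappa=\kappa_A$. Let $u=x^*(\theta_0)$ and $v=x^*(\theta_1)$. For $\lambda>0$, set

$$\theta=\frac{\theta_0+\lambda\theta_1}{1+\lambda},\qquad z=(1+\lambda)\,x^*(\theta).$$

Then $z$ satisfies (2.1) for the right-hand side $Au+\lambda Av$. Let $P=ZA^T(AZ^2A^T)^{-1}AZ$ be the orthogonal projector onto the row space of $AZ$, and put $\alpha=Z^{-1}u$ and $\beta=\lambda Z^{-1}v$. Condition (2.1) gives $P\mathbf 1=\mathbf 1$ and $P(\alpha+\beta)=\mathbf 1$. With (2.2), we obtain

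$$q:=\frac{d\ln z}{d\ln\lambda}=P\beta,\qquad \mathbf 1-q=P\alpha,\qquad \mathbf 1^T(\alpha+\beta)=n.$$

Since $\alpha$ and $\beta$ are positive, each of $\alpha_j$, $\beta_j$, $|q_i|$, and $|1-q_i|$ is at most $n$.

Lemma 4.3 bounds the entries of $ZPZ^{-1}$. Because $P$ is symmetric, it follows that $|P_{ij}|\le\kappa\min\{z_i/z_j,\,z_j/z_i\}$. Write $\rho_{jl}=\lambda v_j/u_l$. Then

$$|P_{ij}P_{il}|\,\beta_j\alpha_l\le\kappa^2\min\Big\{\frac{z_j}{z_l},\frac{z_l}{z_j}\Big\}\beta_j\alpha_l=\kappa^2\min\Big\{\alpha_l^2\rho_{jl},\frac{\beta_j^2}{\rho_{jl}}\Big\}\le n^2\kappa^2e^{-|\ln\rho_{jl}|}.$$

Let $\xi$ be the distance from $q_i$ to the interval $[0,1]$. We have $\xi\le n$ and $\xi\le|q_i(1-q_i)|$. Therefore

$$\xi\le n\sum_{j,l}\min\big\{1,\ n\kappa^2e^{-|\ln\rho_{jl}|}\big\},\qquad\text{and so}\qquad \int_0^\infty\xi\,\frac{d\lambda}{\lambda}\le2n^3\big(1+\ln(n\kappa^2)\big).$$

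Now $d\ln x_i^*/d\ln\lambda=q_i-\lambda/(1+\lambda)$. For $\lambda\le1$, its negative part is at most $\xi+\lambda/(1+\lambda)$. For $\lambda\ge1$, its positive part is at most $\xi+1/(1+\lambda)$. Over the respective ranges, each of the two fractions has integral $\ln2$ with respect to $d\lambda/\lambda$.

The total variation of a function with values in $[0,M_i]$ is at most $M_i$ plus twice its total decrease, and at most $M_i$ plus twice its total increase. Using the first estimate for $\lambda\le 1$ and the second for $\lambda\ge1$ bounds the variation by

$$M_i\left(2+4\ln2+4n^3\big(1+\ln(n\kappa^2)\big)\right)\le9n^3\,(1+\ln(n\kappa))\,M_i.$$

**Q.E.D.**

Thus, on such an interval in a transportation problem with $n$ routes, only $O(\varepsilon^{-1}n^3\log n)$ of the successive rises and falls of a shipment can exceed $\varepsilon$ times its maximum.

## 5 Concluding remarks

We have examined how much directional information the marginal analysis of the central optimal solution can provide on an invariancy interval. The recursion in [8] may be stopped after $\binom{n-1}{m-1}$ steps, since an outcome whose derivatives vanish up to that order is constant. Corollary 3.1 shows that no stopping rule depending only on $m$ and $n$ can improve on this by more than the factor $e^{\min\{m-1,n-m\}}$. Even for transportation problems, exponentially many steps may be needed, and the sign obtained may change exponentially often before the optimal partition does.

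Some gaps remain. We have not removed the factor $e^k$ between the bounds, or the additional factor $2m$ in the count of reversals. When $m-1<n-m$, the lower bounds in Corollaries 3.1 and 4.1 concern a linear outcome rather than a single component. Finally, the turns in Theorem 4.2 all occur within a short range of the barrier parameter. Unlike those in [1, 2], they give no lower bound on the number of iterations of an interior point method.

## References

[1] Allamigeon, X., Benchimol, P., Gaubert, S., and Joswig, M., *Log-barrier interior point methods are not strongly polynomial*, SIAM Journal on Applied Algebra and Geometry 2 (2018) 140-178.

[2] Allamigeon, X., Gaubert, S., and Vandame, N., *No self-concordant barrier interior point method is strongly polynomial*, Proceedings of the 54th ACM Symposium on Theory of Computing, 2022; arXiv:2201.02186.

[3] Ben-Tal, A. and Teboulle, M., *A geometric property of the least squares solution of linear equations*, Linear Algebra and Its Applications 139 (1990) 165-170.

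[4] Dedieu, J.-P., Malajovich, G., and Shub, M., *On the curvature of the central path of linear programming theory*, Foundations of Computational Mathematics 5 (2005) 145-171.

[5] De Loera, J., Sturmfels, B., and Vinzant, C., *The central curve in linear programming*, Foundations of Computational Mathematics 12 (2012) 509-540.

[6] Deza, A., Terlaky, T., and Zinchenko, Y., *Polytopes and arrangements: diameter and curvature*, Operations Research Letters 36 (2008) 215-222.

[7] Fulton, W., *Intersection Theory*, second edition, Springer, 1998, Sections 8.4 and 12.3.

[8] Holder, A., Sturm, J., and Zhang, S., *Marginal and parametric analysis of the central optimal solution*, INFOR 39 (2001) 394-415.

[9] Kollár, J., *Sharp effective Nullstellensatz*, Journal of the American Mathematical Society 1 (1988) 963-975.

[10] Milnor, J., *On the total curvature of knots*, Annals of Mathematics 52 (1950) 248-257.

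[11] Monteiro, R. and Tsuchiya, T., *A strong bound on the integral of the central path curvature and its relationship with the iteration-complexity of primal-dual path-following LP algorithms*, Mathematical Programming 115 (2008) 105-149.

[12] Murty, K., *Computational complexity of parametric linear programming*, Mathematical Programming 19 (1980) 213-219.

[13] Proudfoot, N. and Speyer, D., *A broken circuit ring*, Beiträge zur Algebra und Geometrie 47 (2006) 161-166.

[14] Vavasis, S. and Ye, Y., *A primal-dual interior point method whose running time depends only on the constraint matrix*, Mathematical Programming 74 (1996) 79-120.

[15] Zadeh, N., *A bad network problem for the simplex method and other minimum cost flow algorithms*, Mathematical Programming 5 (1973) 255-266.
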